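# Hyperparameter Optimization: Limits of the Spectral Approach under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many uniformly random evaluations are needed to approximately minimize a polynomial on $\{-1,1\}^n$ of fixed degree $d\ge2$ and Fourier $L_1$ norm at most $s$. Hazan, Klivans and Yuan based their Harmonica algorithm on the fact that such functions can be learned in mean square from polylogarithmically many samples. With $T\le n^{d-\Omega(1)}$ noiseless samples and unlimited computation, we show that the best achievable optimization error is

$$\Theta\Big(s\cdot\min\Big\{1,\ \frac{\sqrt{n^{d+1}\log n}}{T}\Big\}\Big).$$

One-stage Harmonica misses this rate. However it is tuned, it can need $\Omega(n^d)$ samples, as many as exact interpolation.

For $d\ge4$, stages do not improve the exponent. An algorithm that permanently fixes variables, samples the others uniformly, and uses $n^{o(1)}$ restrictions in total needs $n^{(d+1)/2-o(1)}$ evaluations to reach error a small constant times $s$.

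## 1 Introduction

Tuning a learning system means choosing among many discrete options, and each trial costs a training run. Hazan, Klivans and Yuan [HKY] model this as minimizing an unknown function $f:\{-1,1\}^n\to\mathbb R$. Their algorithm, Harmonica, evaluates $f$ at random points, fits a low-degree polynomial by the Lasso, and minimizes the fit. Its multi-stage version fixes the variables it finds important and repeats on the others.

We ask how well any method of this kind can do, in the following setting:

1. Evaluations are exact, and they are the only resource counted.
2. Points are drawn uniformly, from the whole cube or from subcubes chosen in stages.
3. $f$ has degree at most $d$, and the absolute values of its Fourier coefficients sum to at most $s$.

These are the $(0,d,s)$-bounded functions of [HKY], whose recovery lemma learns them to squared error $\varepsilon$ from $\tilde O(s^2d\log n/\varepsilon)$ samples. Their noiseless recovery theorem, which finds a minimizer, is stated for the same class, but its proof assumes exact $s$-sparsity. They note that a mean-square approximation need not locate the optimum. This leaves open the cost of approximate minimization under the $L_1$ assumption.

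### 1.1 Our contribution

The degree $d$ is a constant throughout.

- **The optimal rate** (Theorem 6). For $d\ge2$ and $T\le n^{d-\Omega(1)}$ uniform samples, we find the minimax error up to constant factors, including the logarithm. With $o(\sqrt{n^{d+1}\log n})$ samples, no algorithm has an asymptotically better worst-case guarantee than a single random guess. In particular, exact sparsity cannot be dropped from the noiseless theorem of [HKY].
- **A hard example for Harmonica-1** (Theorem 8). For $d\ge2$ and $n^{5/4}\le T\le cn^d$, its error can be nearly $s$, even when its parameters are chosen with knowledge of $f$. A correction step lowers the exponent from $d$ to the optimal $(d+1)/2$.
- **A lower bound for staged algorithms** (Theorem 10). For $d\ge4$, the exponent $(d+1)/2$ remains optimal with $n^{o(1)}$ adaptively chosen nested restrictions. This covers Harmonica with Random Search as base optimizer and any constant number of stages and restriction size.

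### 1.2 Previous work

**Learning low-degree polynomials.** Stobbe and Krause [SK] recover exactly sparse polynomials by compressed sensing. Eskenazis and Ivanisvili [EI] learn bounded low-degree polynomials in mean square from $O(\log n)$ samples. The closest work is by van Doornmalen, Molina, Verdugo and Verschae [DMVV]. They show that recovering a bounded degree-$d$ polynomial in sup norm takes $\Theta(n^{d+1})$ noisy or $\Theta(n^d)$ exact evaluations. Our lower bounds concern a smaller class and an easier task, and they use no observation noise. Our upper bound shows that their noiseless rate does not hold for the $L_1$ class.

**Optimization from samples.** Balkanski, Rubinstein and Singer [BRS] showed that learnability need not imply optimizability from samples, for constrained maximization of coverage functions. Pathak and Ma [PM] showed that an oracle-tuned Lasso can be suboptimal for estimation on ill-conditioned designs.

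**Randomized approximation.** Heinrich [He] approximates $\ell_1$ vectors in $\ell_\infty$ by sparse recovery followed by a Monte Carlo correction. Our algorithm adapts this idea, which also underlies the debiased Lasso [ZZ]. Gaussian coefficients are used to imitate noise in the lower bounds of [He, PW, KNW]. With exact measurements that device needs at least $T$ coefficients, which here would lose a factor $\sqrt{\log n}$.

**Techniques.** Our hard functions hide a rank-one spike, as in tensor PCA [RM]. To obtain the logarithm, we mask the spike with a sparse superposition codeword with geometric weights, a construction from coding theory [BJ], and bound the Fisher information of the result. For staged algorithms we control the overlap between the queries and the spike, as in [SER]. We do so by showing that the posterior stays strongly log-concave and following its mean, in the spirit of stochastic localization [El].

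## 2 Setup and definitions

Constants $c,C>0$ and asymptotic notation may depend on $d$ and on a fixed $\gamma\in(0,1/2)$. We take $n$ large, and "whp" means with probability $1-o(1)$. Put

$$N=\binom nd,\qquad T_*=\sqrt{n^{d+1}\log n}.$$

### 2.1 Basics of Fourier analysis

Write $f=\sum_S\hat f(S)\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$, and let $L_1(f)=\sum_S|\hat f(S)|$. Norms $\|f\|_q$ of functions refer to the uniform distribution.

**Definition 1.** $\mathcal F_s$ is the class of functions of degree at most $d$ with $L_1(f)\le s$. The *error* of an output $\hat x$ is $f(\hat x)-\min f$. The *minimax error* $\mathcal R(T)$ is the infimum of the worst-case expected error on $\mathcal F_s$, over randomized algorithms that see $T$ independent uniform points $z_t$ and the values $f(z_t)$.

By scaling, the proofs take $s=1$. For $u\in\{-1,1\}^n$, define the *spike*

$$\psi_u(x)=\frac1N\sum_{|S|=d}\chi_S(u)\chi_S(x)=\Big(\frac{\langle u,x\rangle}n\Big)^d+O(1/n).$$

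It satisfies $L_1(\psi_u)=\psi_u(u)=1$.

**Fact 2** (Hypercontractivity [OD]). If $h$ has degree at most $d$ and $q\ge2$, then $\|h\|_q\le(q-1)^{d/2}\|h\|_2$. Hence $\Pr(|h|\ge\|h\|_2/2)\ge c$ by the Paley–Zygmund inequality.

### 2.2 Compressed sensing and random matrices

For $T$ uniform points, let $\Phi=(\chi_S(z_t))_{t\le T,\,|S|\le d}$. Let $A$ be its submatrix with $|S|=d$, and let $A_S$ denote a column of $A$.

**Fact 3** (Small-ball bound [Tr, Prop. 5.1]). Let $X_1,\dots,X_k$ be i.i.d. random vectors. Suppose $\Pr(|\langle X_1,x\rangle|\ge1/2)\ge\pi$ for every $x$ in a set $E$. Let $W=\mathbb E\sup_{x\in E}\langle k^{-1/2}\sum_i\sigma_iX_i,x\rangle$, with independent random signs $\sigma_i$. Then with probability at least $1-e^{-r^2/2}$,

$$\inf_{x\in E}\Big(\sum_i\langle X_i,x\rangle^2\Big)^{1/2}\ge\frac{\pi\sqrt k}4-2W-\frac r4 .$$

**Fact 4** (Restricted isometry [FR, Thm. 12.31]). If $0<\delta<1$ and $T\ge C\delta^{-2}r\log^4n$, then whp every $r$-sparse $x$ satisfies $\big|\,\|\Phi x\|_2^2/T-\|x\|_2^2\,\big|\le\delta\|x\|_2^2$.

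**Fact 5** ([Ve, Thm. 5.62]). Let $X_1,\dots,X_T\in\mathbb R^N$, with $T\le N$, be independent isotropic vectors of norm $\sqrt N$ with Gram matrix $G$. Then

$$\mathbb E\|G/N-I\|\le C\sqrt{\kappa\log T/N},\qquad \kappa=\frac1N\,\mathbb E\max_t\sum_{t'\ne t}\langle X_t,X_{t'}\rangle^2 .$$

For the rows of $A$, Fact 2 with $q=\log n$ gives $\kappa\le CT\log^dn$. Therefore

$$\mathbb E\|AA^\top/N-I\|=o(1)\quad\text{when }T\le n^{d-\gamma}.\tag{1}$$

## 3 Basic Algorithm and Main Theoretical Results

The optimal algorithm corrects its fit on fresh samples before minimizing. We make no claim about its running time.

> **Algorithm 1: Corrected recovery**
>
> 1. Find any $g\in\mathcal F_s$ that agrees with $f$ on the first $\lfloor T/2\rfloor$ samples.
> 2. From the other samples, form $16n$ disjoint groups of size $\lfloor T/(32n)\rfloor$.
> 3. For each $x$ and each group, average $(f(z)-g(z))\sum_{|S|\le d}\chi_S(x)\chi_S(z)$ over the points $z$ of the group. Let $\tilde r(x)$ be the median of these averages.
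> 4. Return a minimizer of $g+\tilde r$.

**Theorem 6** (Optimal rate). Fix $d\ge2$ and $\gamma\in(0,1/2)$. For $1\le T\le n^{d-\gamma}$,

$$c\,s\min\{1,T_*/T\}\ \le\ \mathcal R(T)\ \le\ C\,s\min\{1,T_*/T\}.$$

Algorithm 1 attains the upper bound when $T\ge T_*$. If $T=o(T_*)$, then $\mathcal R(T)=(1-o(1))s$.

The lower bound rests on the next lemma. It says that a polynomial of constant $L_1$ norm can act on the samples like independent noise of variance $(\log n)/T$. The Fisher information matrix of a smooth density $\nu$ is $\mathcal J=\int\nabla\nu\,\nabla\nu^\top/\nu$.

**Lemma 7** (Masking). Let $n\le T\le n^{d-\gamma}$ and $\rho=\gamma\log n/(2T)$. There is a random degree-$d$ polynomial $g$, independent of the samples, with the following properties.

(a) $\mathbb E[L_1(g)\mathbf 1\{L_1(g)>3\}]\le e^{-cn}$ and $\mathbb E\|g\|_\infty\le C\sqrt{n\rho}$.

(b) Condition on the sample points and on a suitable part of the randomness of $g$. Whp over this conditioning, $AA^\top\preceq2NI$ and $(g(z_t))_t$ is distributed as $W+W'$, with $W$ and $W'$ independent. The vector $W$ has a smooth density whose Fisher information satisfies $\mathbb E\operatorname{tr}\mathcal J\le2T/\rho$.

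We prove the lemma first and then derive the theorem.

*Proof of Lemma 7.* Let $L=\lfloor T/2\rfloor$, $v_j=\rho(1-\rho)^{L-j}$ and $a_j=\sqrt{\rho v_j}$. Then

$$v_j=v_{j-1}+a_j^2,\qquad v_L=\rho,\qquad v_0=(1+o(1))\rho n^{-\gamma/4}.$$

Partition the $d$-subsets of $[n]$ into $L$ nearly equal classes, each of size at least $cn^\gamma$. Independently choose a uniform $S_j$ in class $j$ and a random sign $\sigma_j$. Put $G_j=\sum_{i\le j}\sigma_ia_i\chi_{S_i}$. Summing a geometric series gives $L_1(G_j)\le2a_j/\rho\le2$.

*Entropy.* Let $Y_j=(G_j(z_t))_t+\sqrt{v_0}Z$, with $Z$ a standard Gaussian vector. Let $H$ and $I$ denote differential entropy and mutual information, conditional on the sample points. With $X=\sigma_jA_{S_j}$ we have $H(Y_j)-H(Y_{j-1})=I(X;Y_j)$.

Let $X'=\sigma'A_{S'}$, where $(\sigma',S')$ is an independent copy of $(\sigma_j,S_j)$. Let $\beta=a_j/v_j$, so that $\beta a_j=\beta^2v_j=\rho$. The Donsker–Varadhan and Jensen inequalities give

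$$I(X;Y_j)\ge\beta\,\mathbb E\langle X,Y_j\rangle-\log\mathbb Ee^{\beta\langle X',Y_j\rangle}=\rho T-\log\mathbb Ee^{\beta\langle X',Y_j\rangle}.$$

Given $G_j,\sigma',S'$, the last expectation is a product of $T$ equal factors, one per sample. Since $|\beta G_j|\le2$, Taylor's theorem and Fact 2 bound each factor by

$$1+\rho\,\mathbf 1\{S'=S_j\}+\rho/2+C\rho^{3/2}.$$

Now $e^{\rho T}=n^{\gamma/2}$, $\Pr(S'=S_j)\le Cn^{-\gamma}$ and $T\rho^{3/2}\le n^{-\gamma/2}$. It follows that $I(X;Y_j)\ge\rho T/2-Cn^{-\gamma/2}$. Summing over $j$ and using $\log(v_L/v_0)=L\rho+O(L\rho^2)$,

$$H(Y_L)\ge\tfrac T2\log(2\pi e\rho)-CTn^{-\gamma/2}.$$

*Fisher information.* Let $W=Y_L+\sqrt{v_0}Z'$, with $Z'$ another standard Gaussian vector. Given the sample points, each coordinate of $W$ has variance $\rho+v_0$. So $H(W)\le\frac T2\log(2\pi e(\rho+v_0))$.

By de Bruijn's identity, the derivative of $H(Y_L+\sqrt vZ')$ in $v$ is half the expected trace of the Fisher information. This trace is nonincreasing in $v$ (see [DCT] for both statements). Thus

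$$\frac{v_0}2\,\mathbb E\operatorname{tr}\mathcal J\le H(W)-H(Y_L)\le\frac{Tv_0}{2\rho}+CTn^{-\gamma/2}.$$

Dividing by $v_0/2$ gives $\mathbb E\operatorname{tr}\mathcal J\le(1+Cn^{-\gamma/4})T/\rho\le2T/\rho$.

*Realizing the Gaussian part.* Let $k=\lceil Tn^{\gamma/8}\rceil$. Draw independent uniform $d$-subsets $U_1,\dots,U_k$ and standard Gaussians $\zeta_i$, and set

$$g=G_L+\sqrt{4v_0/k}\,\sum_{i\le k}\zeta_i\chi_{U_i}.$$

By (1), whp $\frac34NI\preceq AA^\top\preceq2NI$. Each matrix $A_{U_i}A_{U_i}^\top$ has norm $T$. The matrix Chernoff bound then gives $\sum_iA_{U_i}A_{U_i}^\top\succeq\frac k2I$, except with probability $Te^{-ck/T}$.

Condition on such samples and sets $U_i$. The second term of $g$ contributes a Gaussian vector with covariance at least $2v_0I$. Splitting off a component of covariance $2v_0I$ proves (b).

For (a), the second term has $L_1$ norm at most $2\sqrt{v_0k}\cdot\frac1k\sum_i|\zeta_i|$, and $v_0k=o(1)$. Gaussian concentration gives the first bound. Each $g(x)$ is subgaussian with variance proxy at most $5\rho$, and taking the maximum over $2^n$ points gives the second. ∎

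*Proof of Theorem 6.* *Upper bound.* A uniformly random output has expected error at most $1$, so assume $T\ge T_*$.

Apply Facts 2 and 3 to the polynomials $h$ of degree at most $d$ with $\|h\|_2=1$ and $L_1(h)\le c_0\sqrt{T/\log n}$. The subgaussian maximal inequality gives $W\le Cc_0\sqrt T$. For small $c_0$, with probability $1-e^{-cT}$ none of these polynomials vanishes on the first half of the samples. The residual $r=f-g$ does vanish there, and $L_1(r)\le2$. Hence $\|r\|_2^2\le C\log n/T$.

Each term averaged in step 3 has mean $r(x)$. By Cauchy–Schwarz and Fact 2, its second moment is at most $CN\|r\|_2^2$. So each group average is within $C\sqrt{nN/T}\,\|r\|_2\le CT_*/T$ of $r(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-2n}$.

A union bound over $x$ gives $\|g+\tilde r-f\|_\infty\le CT_*/T$, except with probability $e^{-n}+e^{-cT}$. The error is at most twice this distance, and it never exceeds $2$.

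*Lower bound.* Let $n\le T\le n^{d-\gamma}$ and $\varepsilon+3\eta\le1$. Take

$$f=-\varepsilon\psi_u+\eta g,$$

with $u$ uniform and $g$ independent, as in Lemma 7. Condition as in part (b), on the good event. Let $P_u$ be the law of the labels given $u$, and let $u^{i}$ be $u$ with coordinate $i$ flipped.

Put $w_{u,i}=(\varepsilon/\eta)A(\hat\psi_u-\hat\psi_{u^i})$, and let $\nu$ be the density of $W$. Adding $W'$ cannot increase total variation, so

$$\operatorname{TV}(P_u,P_{u^i})\le\tfrac12\int|\langle w_{u,i},\nabla\nu\rangle|\le\tfrac12\sqrt{w_{u,i}^\top\mathcal Jw_{u,i}} .$$

The vector $\hat\psi_u-\hat\psi_{u^i}$ has entries $2\chi_S(u)\mathbf 1\{i\in S\}/N$. Therefore

$$\sum_i\mathbb E_u\,w_{u,i}w_{u,i}^\top=\frac{4d\varepsilon^2}{\eta^2N^2}AA^\top\preceq\frac{8d\varepsilon^2}{\eta^2N}I .$$

Average over $u$, a uniform $i$ and the conditioning. Since $\mathbb E\operatorname{tr}\mathcal J\le CT^2/\log n$,

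$$\mathbb E\operatorname{TV}(P_u,P_{u^i})\le\frac{C\varepsilon T}{\eta T_*}+o(1).$$

For $i\in S$, flipping $u_i$ negates $\chi_S(u)$. So any output $\hat x$ satisfies $\mathbb E\chi_S(u)\chi_S(\hat x)\le\mathbb E\operatorname{TV}(P_u,P_{u^i})$. Averaging over $S$ and $i\in S$ shows that the last display also bounds $\mathbb E\psi_u(\hat x)$.

Now compare $f(\hat x)$ with $f(u)$. Part (a) bounds the contribution of $g$ and lets us discard the event $f\notin\mathcal F_1$. We obtain

$$\mathcal R(T)\ge\varepsilon\Big(1-\frac{C\varepsilon T}{\eta T_*}-o(1)\Big)-C\sqrt{\frac{n\log n}T}.\tag{2}$$

For $T\ge T_*$, take $\eta=1/6$ and $\varepsilon=cT_*/T$ with $c$ small. The last term of (2) is $O(\varepsilon n^{-\gamma/2})$, so $\mathcal R(T)\ge\varepsilon/2$. Smaller $T$ follow because $\mathcal R$ is nonincreasing.

Finally, for any small fixed $\eta$, take $T=\lfloor\eta^2T_*\rfloor$ and $\varepsilon=1-3\eta$. Then (2) gives $\mathcal R(T)\ge1-C\eta-o(1)$, which proves the last claim. ∎

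### 3.1 Comparison: Minimizing the Lasso Fit

The correction in Algorithm 1 cannot be replaced by better tuning. Harmonica-1 minimizes $\|\Phi\alpha-(f(z_t))_t\|_2^2+\lambda\|\alpha\|_1$, keeps some number of the largest coefficients, and minimizes the resulting polynomial. It may set the variables absent from that polynomial arbitrarily. We set them to $+1$; any other fixed default is equivalent by symmetry.

**Theorem 8.** Fix $d\ge2$ and $\delta>0$. There is $c>0$ such that, for large $n$ and $n^{5/4}\le T\le cn^d$, some $f\in\mathcal F_s$ has the following property. With probability at least $1-\delta$, Harmonica-1 has error at least $(1-\delta)s$, simultaneously for every $\lambda>0$ and every number of kept coefficients.

The exponent is tight, because $\Phi$ is whp injective for $T\ge Cn^d$ by Facts 2 and 3.

*Proof.* Fix a small $\eta>0$ and let $T\le\eta^5N$. For uniform $u$, take

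$$f(x)=-\frac\eta n\sum_ix_i-(1-\eta)\psi_u(x).$$

Call the linear part the *decoy*, and let $b$ be its coefficient vector. Put $X=\Phi/\sqrt T$ and $e=-(1-\eta)X\hat\psi_u$. The Lasso minimizes $\frac12\|X(\alpha-b)-e\|_2^2+\mu\|\alpha\|_1$, where $\mu=\lambda/(2T)$.

Let $\vartheta$ be the projection of $-(1-\eta)\hat\psi_u$ onto the row space of $A$, so that $X\vartheta=e$. The vector $\hat\psi_u$ has covariance $I/N^2$. Hence $\mathbb E\|\vartheta\|_1^2\le N\,\mathbb E\|\vartheta\|_2^2\le T/N$ and $\mathbb E\|e\|_2^2\le1/N$. With probability at least $1-2\eta-o(1)$,

$$\|\vartheta\|_1\le\eta^2,\qquad\|e\|_2\le(\eta N)^{-1/2},\qquad|\langle u,\mathbf 1\rangle|\le\eta n .$$

Put $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt n$. If the entries of $v$ are sorted by magnitude and cut into blocks of size $n$, the Euclidean norms of the blocks sum to at most $\|v\|_*$. So Fact 4 with $r=2n$ gives, whp and for all $v,v'$,

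$$|\langle Xv,Xv'\rangle-\langle v,v'\rangle|\le o(1)\|v\|_*\|v'\|_* .\tag{3}$$

Assume all these events. Let $\alpha$ be any Lasso minimizer, $\Delta=\alpha-b$ and $D=\sqrt n\|\Delta\|_2$. Comparing $\alpha$ with $b+\vartheta$, and using that $b$ has $n$ nonzero entries,

$$\|\Delta\|_1\le2D+\eta^2,\qquad\|X\Delta-e\|_2^2\le2\mu(D+\eta^2).$$

If $D\ge\eta^2$, then $\|\Delta\|_*\le4\|\Delta\|_2$. Then (3) gives $\|X\Delta-e\|_2\ge D/(4\sqrt n)$, and so $D\le64n\mu$. In all cases $D\le\max\{\eta^2,64n\mu\}$.

Call a nonzero coefficient of $\alpha$ *stray* unless it is a negative coefficient of a single variable. At a stray coefficient, $\Delta_S$ has the sign of $\alpha_S$ and $|\Delta_S|\ge|\alpha_S|$. A variable that occurs in no kept stray monomial is set to $+1$. We claim that the output has at most $6d\eta n$ coordinates equal to $-1$.

*Case $64n\mu\le\eta^2$.* Here $\|\Delta\|_1\le3\eta^2$. If all kept coefficients have magnitude at least $\eta/(2n)$, then at most $6\eta n$ of them are stray, and the claim follows. Otherwise all discarded coefficients have magnitude below $\eta/(2n)$, so discarding them at most doubles each $|\Delta_S|$. The kept polynomial is then uniformly within $6\eta^2$ of the decoy. Its minimizers have at most $6\eta n$ coordinates equal to $-1$.

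*Case $64n\mu>\eta^2$.* Here $\|\Delta\|_*\le256\mu\sqrt n$ and $\|e\|_2=o(\mu\sqrt n)$. Let $\zeta$ be the sign vector of any $r\le n$ stray coefficients. The optimality conditions, (3) and $\langle\zeta,\Delta\rangle\ge0$ give

$$\mu r=\langle X\zeta,e-X\Delta\rangle\le2\sqrt r\,\|e\|_2+o(\sqrt r)\|\Delta\|_*=o(\mu\sqrt{rn}).$$

So there are only $o(n)$ stray coefficients, and the claim follows.

By the claim, $|\langle u,\hat x\rangle|\le C\eta n$, so $f(\hat x)\ge-C\eta$. On the other hand, $f(u)\le-1+2\eta$. Choose $\eta$ small in terms of $\delta$, and fix $u$ by averaging. ∎

## 4 The Full Algorithm: Sampling in Stages

Multi-stage Harmonica samples subcubes that depend on earlier evaluations, so Theorem 6 does not apply to it. The following model places no limit on how those subcubes are selected.

**Definition 9** (Staged algorithm). In each stage the algorithm holds a set $J$ of fixed variables and a nonempty list of assignments to $J$. Initially $J=\emptyset$. To evaluate $f$, it picks a listed assignment, and the free variables are drawn uniformly. At any time it may start a new stage, with a set containing $J$ and a list whose members each extend a member of the old list. The output must extend a member of the last list. The *number of restrictions* $K$ is the total length of all the lists.

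Harmonica with $q$ stages, restriction size $t$ and Random Search as base optimizer has $K\le(q+1)t^q$. Algorithm 1 has $K=1$.

**Theorem 10** (Staged lower bound). For each $d\ge4$ there is $c_d>0$ such that the following holds for every fixed $\gamma\in(0,1/2)$. Every staged algorithm with $K=n^{o(1)}$ restrictions and at most $n^{(d+1)/2-\gamma}$ evaluations has error at least $c_ds$ whp on some $f\in\mathcal F_s$.

We show that the algorithm fixes a constant fraction of the variables while its assignments are still almost uncorrelated with the spike. On a subcube, the spike acquires a linear part that points toward the optimum, so this part needs its own mask. Lemma 11 shows that the parts of higher degree reveal no useful direction. Lemma 12 constructs the masks.

**Notation.** Ignoring fewer than $d$ variables, assume $n=dm$, and split $[n]$ into blocks $V_1,\dots,V_d$ of size $m$. Write $x\lessapprox y$ for $x\le n^{o(1)}y$. Put

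$$\ell_j(u,x)=m^{-1/2}\sum_{i\in V_j}u_ix_i,\qquad a=m^{-d/2},\qquad T=\lfloor n^{(d+1)/2-\gamma}\rfloor,\qquad\tau^2=\frac1{Tn^\gamma}.$$

Let $Q=(d+1)(K+1)$ and $\theta=Q\log n$. Then

$$\theta\lessapprox1,\qquad T\ge n^2,\qquad a^2T/\tau^2\le Cn^{1-\gamma}.\tag{4}$$

Let $\bar w_1,\dots,\bar w_T$ be independent uniform points of the cube. By Chevet's inequality and Gaussian comparison [LT], the matrix with these rows has expected $\ell_2\to\ell_4$ norm at most $C(T^{1/4}+\sqrt n)$. Hence whp

$$\sup_{\|x\|_2\le1}\sum_t\langle x,\bar w_t\rangle^4\le T\log n.\tag{5}$$

### 4.1 A game without linear terms

Let $u,\xi$ be independent standard Gaussian vectors in $\mathbb R^n$. A player is given $b=m^{-1/2}u+\xi$ and makes adaptive queries of two kinds.

- In each of at most $Q$ *linear queries*, it names a vector $e$ and learns $\langle e,u\rangle$.
- In the $t$-th of at most $T$ *noisy queries*, it names a set $F_t\subseteq[n]$ and numbers $|c_{t,B}|\le\theta^d$. With $w_t=\bar w_t\mathbf 1_{F_t}$ and a fresh standard Gaussian $\omega_t$, it learns $\bar w_t$ and
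$$a\sum_{B\subseteq[d],\,|B|\ge2}c_{t,B}\prod_{j\in B}\ell_j(u,w_t)+\tau\omega_t .$$
It may use at most $Q$ distinct sets $F_t$.

**Lemma 11.** Whp, the projection of $u$ onto the span of the linear queries has norm at most $\theta$.

*Proof.* Fix a smooth function $\phi_0$ of period $8$ that equals the identity on $[-2,2]$, and let $\phi(x)=\theta\phi_0(x/\theta)$. We first study the game in which each $\ell_j(u,w_t)$ is replaced by $\phi(\ell_j(u,w_t))$. Write its noisy answers as $Y_t=h_t(u)+\tau\omega_t$.

At any time, the posterior of $u$ lives on the affine subspace determined by the linear queries. There it has density proportional to $e^{-\Psi}$, where

$$\Psi(u')=\tfrac12\|u'\|^2+\tfrac12\|b-m^{-1/2}u'\|^2+\frac1{2\tau^2}\sum_t(Y_t-h_t(u'))^2 .$$

*Step 1: whp $\frac12I\preceq\nabla^2\Psi\preceq2I$ everywhere and at all times.* In a unit direction $x$, the second derivative of the last term is

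$$\frac1{\tau^2}\sum_t\Big[(\partial_xh_t(u'))^2-(h_t(u)-h_t(u'))\,\partial_x^2h_t(u')\Big]-\frac1\tau\sum_t\omega_t\,\partial_x^2h_t(u').\tag{6}$$

Let $q_t=\sum_j\ell_j(x,w_t)^2$. Uniformly in $u'$,

$$|h_t|\lessapprox a,\qquad(\partial_xh_t)^2\lessapprox a^2q_t,\qquad|\partial_x^2h_t|\lessapprox aq_t .$$

Apply (5) to the restriction of $x$ to each $F\cap V_j$, for the at most $Q$ sets $F$ in use. This gives $\sum_tq_t^2\lessapprox T/n^2$, and hence $\sum_tq_t\lessapprox T/n$. By (4), the first term of (6) is $\lessapprox n^{-\gamma}$ in absolute value.

For fixed $(u',x)$, the second term is a martingale with conditionally Gaussian increments. On the event (5), its total conditional variance is $\lessapprox n^{-1-\gamma}$. So the probability that (5) holds and this term ever exceeds $1/10$ in absolute value is at most $\exp(-n^{1+\gamma-o(1)})$.

Since $w_t$ has integer entries, $h_t$ has period $8\theta\sqrt m$ in each coordinate of $u'$. Whp all $|\omega_t|\le n$, and then the second term is $n^{O(1)}$-Lipschitz in $(u',x)$. A union bound over a net of size $e^{O(n\log n)}$ completes the step.

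*Step 2: the posterior mean stays small.* Let $\bar u$ be the posterior mean, which is a martingale. Stop the game as soon as $\|\bar u\|>\theta$ or the Hessian bound fails.

Before stopping, the posterior is $\frac12$-strongly log-concave. It therefore satisfies $\operatorname{Var}G\le2\mathbb E\|\nabla G\|^2$, and $1$-Lipschitz functions $G$ satisfy $\Pr(|G-\mathbb EG|>r)\le2e^{-r^2/4}$ [Le]. In particular, for every function $G$ and every $w\in\{0,\pm1\}^n$,

$$\|\operatorname{Cov}(u,G)\|^2\le2\,\mathbb EG^2,\qquad\Pr(|\ell_j(u,w)|>2\theta)\le2e^{-\theta^2/4}=n^{-\omega(1)}.\tag{7}$$

We bound the expected squared increments of $\bar u$. Observing $b$ contributes at most $d$.

For a linear query, we may assume that $e$ is a unit vector parallel to the current subspace. Let $\mu(r)=\mathbb E[u\mid\langle e,u\rangle=r]$. Then

$$\mu'(r)=e-\operatorname{Cov}(u,\partial_e\Psi\mid\langle e,u\rangle=r).$$

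The function $\partial_e\Psi$ is $2$-Lipschitz, so the variance inequality on the slice gives $\|\mu'\|\le5$. The query thus contributes at most $25\operatorname{Var}\langle e,u\rangle\le50$.

For a noisy query, fix $\bar w_t$ and put $\delta=\sup|h_t|/\tau\lessapprox a/\tau$. Let $\mathcal L_y=\exp(yh_t/\tau-h_t^2/(2\tau^2))$. By Bayes' rule, the contribution is

$$\mathbb E_{y\sim\mathcal N(0,1)}\frac{\|\operatorname{Cov}(u,\mathcal L_y)\|^2}{\mathbb E_u\mathcal L_y}\le\frac C{\tau^2}\|\operatorname{Cov}(u,h_t)\|^2+C\delta^4 .$$

This uses (7), together with $\mathcal L_y\ge e^{-\delta|y|-\delta^2/2}$ and $|\mathcal L_y-1-yh_t/\tau|\le C\delta^2(1+y^2)e^{\delta|y|}$. By (7), replacing $\phi$ by the identity changes the covariance by $n^{-\omega(1)}$.

For $|B|\ge2$, let $U$ range over the sets consisting of one element from each $V_j$ with $j\in B$. Write $u_U=\prod_{i\in U}u_i$. Orthogonality of parities gives

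$$\mathbb E_{\bar w_t}\Big\|\operatorname{Cov}\Big(u,\prod_{j\in B}\ell_j(u,w_t)\Big)\Big\|^2\le m^{-|B|}\sum_i\sum_U\operatorname{Cov}(u_i,u_U)^2\le4n\,m^{-|B|}\sup_P\mathbb E\|\nabla P\|^2 .$$

The supremum is over forms $P=\sum_UP_Uu_U$ with $\sum_UP_U^2=1$.

The gradient of $P$ in one block has norm at most $\|\Gamma u\|\,\|u\|^{|B|-2}$, where $\Gamma$ is a flattening of $P$ and has Frobenius norm $1$. By Minkowski's inequality and the tail bound, every fixed $L_q$ norm of $\|\Gamma u\|$ is $O(\theta)$, and that of $\|u\|$ is $O(\sqrt n)$. Thus $\mathbb E\|\nabla P\|^2\lessapprox n^{|B|-2}$, and the last display is $\lessapprox1/n$.

By (4), all noisy queries together contribute

$$\lessapprox\frac{Ta^2}{\tau^2n}+\frac{Ta^4}{\tau^4}\lessapprox n^{-\gamma}.$$

Consequently $\mathbb E\|\bar u\|^2\le CQ=o(\theta^2)$ at the end of the stopped game. By Markov's inequality and Step 1, whp the game is never stopped. By (7), whp $\phi$ then changes no answer, so the two games coincide. Finally, $u$ and $\bar u$ have the same projection onto the span of the linear queries. ∎

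### 4.2 Masks that survive restrictions

Let $k=\lceil Tn^{\gamma/2}\rceil$ and $p=n^{-1-\gamma/4}$. Draw independent uniform $d$-subsets $S_1,\dots,S_k$. Form a family $R$ by including, independently with probability $p$, each set that has one element in every block. With independent standard Gaussian coefficients, put

$$g_0=\frac1k\sum_{i\le k}\zeta_i\chi_{S_i},\qquad g_1=\frac1{pm^d}\sum_{S\in R}\zeta'_S\chi_S .$$

For $i\in V_j$ and $\|y\|_2\le1$, let $U$ range over the sets consisting of one element from each block other than $V_j$. Let $[y_U]$ be $\prod_{i'\in U}y_{i'}$ clipped to $[-p,p]$. Define a polynomial and a sparse substitute for it:

$$P_i^y(x)=\prod_{l\ne j}\ell_l(y,x),\qquad\tilde P_i^y(x)=\frac{m^{-(d-1)/2}}p\sum_{U:\,U\cup\{i\}\in R}[y_U]\chi_U(x).$$

We identify an assignment to $J$ with a vector $v\in\{0,\pm1\}^n$ of support $J$. We write $v\circ\bar w$ for its completion by $\bar w$. In this subsection, $A$ is built from the points $\bar w_t$.

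**Lemma 12.** Whp over the $\bar w_t$, the $S_i$ and $R$, the following statements hold.

(i) For every $J$ with $|J|\le n/(8d)$, we have $k^{-2}\sum_{i:\,S_i\cap J=\emptyset}A_{S_i}A_{S_i}^\top\succeq2\tau^2I$.

(ii) For all $i$ and $y$, we have $\sum_{U:\,U\cup\{i\}\in R}[y_U]^2\le3p$.

(iii) For all $j$, $y$ and $v$, the matrix with entries $\bar w_{t,i}\big(P_i^y(v)-\tilde P_i^y(v\circ\bar w_t)\big)$, for $t\le T$ and $i\in V_j$, has operator norm $\lessapprox n^{\gamma/4}\sqrt{T/n}$.

*Proof.* (i) Up to row signs, the columns of $A$ whose sets contain $i$ form a design matrix of degree $d-1$ on $n-1$ variables. Let $G_i$ be the Gram matrix of its rows. Since $T\le n^{d-3/2}$, (1) applies in both degrees. So whp

$$\|AA^\top-NI\|=o(N),\qquad\sum_i\|G_i-(dN/n)I\|=o(N).$$

Subtracting $\sum_{i\in J}G_i$ from $AA^\top$ shows that $\sum_{S\cap J=\emptyset}\langle A_S,x\rangle^2\ge3N/4$ for all admissible $J$ and all unit $x$.

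Put $\Lambda=\log^5n$. By Fact 4 applied to groups of $\lceil T/\Lambda\rceil$ columns, any $r$ columns of $A$ have squared operator norm at most $2T+2r\Lambda$. So the terms $\langle A_S,x\rangle^2$ larger than $4\Lambda$ sum to at most $4T=o(N)$. The terms smaller than $1/4$ sum to at most $N/4$. Hence at least $N/(16\Lambda)$ sets $S$ avoid $J$ and have $|\langle A_S,x\rangle|\ge1/2$.

Fix such an $A$, and apply Fact 3 to the vectors $A_{S_i}\mathbf 1\{S_i\cap J=\emptyset\}$ and the unit sphere, for which $W\le\sqrt T$. With probability $1-e^{-2n}$, the sum of their outer products is at least $ck\Lambda^{-2}I$. A union bound over $J$ proves (i), since $c/(k\Lambda^2)\ge2\tau^2$.

The quantities in (ii) and (iii) are $n^{O(1)}$-Lipschitz in $y$. It therefore suffices to treat a fine net of $e^{O(n\log n)}$ vectors $y$.

(ii) The sum has mean at most $p$ and independent terms in $[0,p^2]$. It exceeds $2p$ with probability at most $e^{-c/p}$, and $1/p$ is much larger than $n\log n$.

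(iii) Clipping changes the numbers $y_U$ by at most $\sum_Uy_U^2/p\le1/p$ in total. For a point $x$ of the cube, consider

$$\sum_U\big(p^{-1}\mathbf 1\{U\cup\{i\}\in R\}-1\big)[y_U]\chi_U(x).$$

Its terms are independent, centered and bounded by $1$, and its variance is at most $1/p$. By Bernstein's inequality, its absolute value exceeds $1/p$ with probability at most $2e^{-c/p}$. Since $d\ge4$, whp for all $i,x,y$,

$$|P_i^y(x)-\tilde P_i^y(x)|\le Cm^{-(d-1)/2}/p\le Cn^{-1/2+\gamma/4}.\tag{8}$$

Split the matrix in (iii) by adding and subtracting $P_i^y(v\circ\bar w_t)$.

The difference $P_i^y(v)-P_i^y(v\circ\bar w_t)$ is the same for all $i\in V_j$. Its absolute value is at most $\sum_{l\ne j}|\ell_l(y,v\circ\bar w_t-v)|$. By Cauchy–Schwarz and (5), this part of the matrix has squared norm at most $CT\log n/n$.

The remaining difference obeys (8) and does not involve the coordinates of $\bar w_t$ in $V_j$. Condition on $R$ and on the other coordinates. This part then has independent centered entries bounded as in (8). By Hoeffding's inequality and nets on the two unit spheres, its norm is at most $Cn^{-1/2+\gamma/4}\sqrt T$, except with probability $e^{-T}$. Since $T\ge n^2$, a union bound over $j,v,y$ finishes the proof. ∎

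*Proof of Theorem 10.* With $u$ standard Gaussian, take

$$f(x)=a\prod_{j=1}^d\ell_j(u,x)+g_0(x)+g_1(x).$$

Whp each of the three terms has $L_1$ norm at most $1$. Also $\|g_0+g_1\|_\infty=o(1)$ whp, by a union bound over the cube. So it suffices to prove that the error on $f$ is whp at least a constant depending only on $d$. Rescaling by $s/3$ and averaging then gives the theorem.

Regard the output as one more list, with $J=[n]$. We describe a player for the game of Section 4.1 that simulates the algorithm until the first stage with $|J|>n/(8d)$ begins. The player draws the $S_i$ and $R$ itself.

*Starting a stage.* The player queries $\ell_j(u,v)$ for every block $j$ and every listed $v$. It does this also at the stage where it halts. Let $\theta y$ be the projection of $u$ onto the span of all queries of this type made so far. If $\|y\|>1$, the player gives up.

The vector $y$ is supported on $J$, and $\theta\ell_j(y,v)=\ell_j(u,v)$ for every $v$ listed so far. Let $y(i)$ denote the vector $y$ of the latest stage so far in which variable $i$ was free.

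*Answering an evaluation.* Write the evaluation point as $z_t=v_t\circ\bar w_t=v_t+w_t$. The spike has the value

$$a\sum_{B\subseteq[d]}c_{t,B}\prod_{j\in B}\ell_j(u,w_t),\qquad c_{t,B}=\prod_{j\notin B}\ell_j(u,v_t).$$

The player knows the $c_{t,B}$, and $|c_{t,B}|\le\theta^d$. It therefore knows the term $B=\emptyset$, and one noisy query supplies the terms with $|B|\ge2$. For the linear terms, define

$$M_{t,i}=a\theta^{d-1}z_{t,i}\cdot\begin{cases}P_i^{y(i)}(v_t)&\text{if $i$ is free at time $t$,}\\ \tilde P_i^{y(i)}(v_t)&\text{if $i$ is fixed at time $t$.}\end{cases}$$

For free $i\in V_j$ this entry equals $a\,c_{t,\{j\}}w_{t,i}$. For fixed $i$, the vector $y(i)$ is never updated again. So no entry of $M$ changes later.

The quantity $m^{-1/2}\langle M_t,u\rangle$ is the sum of the terms with $|B|=1$, plus a linear form in $u$ that depends only on the stage and on $v_t$. The player learns that form with one linear query per listed assignment, which keeps it within the budget $Q$. Since it knows $\langle M_t,b\rangle$, it can compute

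$$a\prod_j\ell_j(u,z_t)+\tau\omega_t+\langle M_t,\xi\rangle.\tag{9}$$

*Comparing covariances.* Let $\Sigma_0$ and $\Sigma_1$ be the covariance kernels of $g_0$ and $g_1$, given their supports, evaluated at the points $z_t$ used so far. We claim that on the event of Lemma 12,

$$\tau^2I+MM^\top\preceq\Sigma_0+\Sigma_1 .\tag{10}$$

The sets of fixed variables are nested, so every $z_t$ agrees with $\bar w_t$ outside the current $J$. Part (i) therefore gives $\Sigma_0\succeq2\tau^2I$.

Let $\tilde M_{t,i}=a\theta^{d-1}z_{t,i}\tilde P_i^{y(i)}(z_t)$, using the current vectors $y(i)$. Then

$$\tilde M=(pm^d)^{-1}\,(\chi_S(z_t))_{t,\,S\in R}\;\Gamma,$$

where column $i$ of $\Gamma$ has the entry $\theta^{d-1}\sqrt m\,[y(i)_U]$ at $S=U\cup\{i\}$. Columns from the same block have disjoint supports. Part (ii) gives $\|\Gamma\|^2\lessapprox mp\le n^{-\gamma/4}$, and hence $\tilde M\tilde M^\top\preceq\Sigma_1/2$.

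If $i$ is fixed at time $t$, then so are all variables in the support of $y(i)$, and $M_{t,i}=\tilde M_{t,i}$. Group the rows of $M-\tilde M$ by stage and assignment. Group its columns by block and by the latest stage in which they were free. Each of the at most $dK^2$ pieces is either zero or $a\theta^{d-1}$ times a submatrix of a matrix from part (iii). By (4),

$$\|M-\tilde M\|\lessapprox a\,n^{\gamma/4}\sqrt{T/n}\lessapprox\tau n^{-\gamma/4}.$$

So $MM^\top\preceq2\tilde M\tilde M^\top+2\|M-\tilde M\|^2I\preceq\Sigma_1+\tau^2I$, which proves (10).

*Completing the simulation.* The player adds to (9) its own Gaussian noise, with covariance $\Sigma_0+\Sigma_1-\tau^2I-MM^\top$. It generates this noise one coordinate at a time by extending a Cholesky factor, and gives up if (10) fails. It passes $z_t$ and the resulting value to the algorithm.

Condition on $u$, the supports, the $\bar w_t$ and the algorithm's coins. In both the real and the simulated run, each answer is the spike value plus a linear form in a standard Gaussian vector. The form is determined by the earlier answers, and in both runs the forms have Gram matrix $\Sigma_0+\Sigma_1$. So each answer has the same conditional law given the earlier ones. The two runs therefore have the same law until the player halts or gives up.

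By Lemmas 11 and 12, whp the player does not give up. Thus, whp in the real run, every assignment $v$ in the first list with $|J|>n/(8d)$ has $|\ell_j(u,v)|\le\theta$ for all $j$.

*The error.* Some block $V_j$ contains at least $m/(8d)$ variables of this $J$. Whp every subset of a block of that size has $\sum|u_i|\ge c'm$, where $c'>0$ depends only on $d$. The output $\hat x$ extends one of the listed $v$, so

$$\Big|\frac1m\sum_{i\in V_j}u_i\hat x_i\Big|\le\frac1m\sum_{i\in V_j}|u_i|-c'+\frac\theta{\sqrt m}.$$

The spike equals $\prod_l\frac1m\sum_{i\in V_l}u_ix_i$. Its minimum is $-\prod_l\frac1m\sum_{i\in V_l}|u_i|$, and whp each factor of this product is $\sqrt{2/\pi}+o(1)$. The error is therefore at least $c'(2/\pi)^{(d-1)/2}-o(1)$. ∎

### 4.3 Scope of the bounds

**Degree.** Theorems 6 and 8 hold for every fixed $d\ge2$. Theorem 10 needs $d\ge4$, notably in (4) and (8). We do not determine whether stages help for $d=2$ or $d=3$.

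**Sampling.** The lower bounds do not cover freely designed queries, polynomially many restrictions, or algorithms that release variables they have fixed.

**Sparsity.** The hard functions have small $L_1$ norm but $\Theta(n^d)$ nonzero coefficients. The guarantee of [HKY] for exactly sparse polynomials is unaffected.
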